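# Efficient Sparsity-Aware Exploration in Contextual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual Markov decision processes (CMDPs) in which a generalized linear model (GLM) maps a $d$-dimensional context to the MDP parameters, and only $p\ll d$ unknown coordinates matter. Modi and Tewari (2020) asked for an efficient method whose regret benefits from this column sparsity. We give one under a condition on the parameters alone: the nonzero columns of each weight matrix, scaled to unit length, have least singular value at least $\sigma>0$. The method takes time linear in $d$ per episode. Its regret over $K$ episodes scales as $\sigma^{-1}\sqrt{pK\log d}$ for arbitrary, adaptively chosen contexts. Its main component is a polynomial-time algorithm for adversarial sparse regression with vector outputs, which has logarithmic regret however the features are correlated. We also prove a regret lower bound and extend the method to dependent columns. Finally, we show that a better power of $\sigma$ in the regression bound would give an efficient algorithm that beats $\sqrt T$ regret in scalar sparse regression, a problem that remains open.

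## 1 INTRODUCTION

A treatment policy that serves many patients must adapt to each of them. The CMDP framework models this by attaching a context vector to every episode and letting it determine the transitions and rewards. Contexts are often very long. A genomic profile can have more coordinates than there will ever be patients, although only a few of them affect the disease. Useful guarantees should therefore depend on the number $p$ of relevant coordinates, and only weakly on the dimension $d$.

Modi and Tewari (2020) raised this issue for GLM-CMDPs, where an irrelevant coordinate is a zero column of the weight matrix. They observed that a sparsity-aware online regression oracle would give regret of order $\sqrt{pdK}$, and they left an efficient construction open. The obstacle is familiar from sparse regression. Known methods search over $d^p$ supports, accept a slow rate, or assume that the features are not too correlated. The last option is unavailable when contexts are adversarial.

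We show that reinforcement learning offers another route. A transition is a vector-valued observation, and different coordinates of the context will typically move it in linearly independent directions. When they do, any error in the learner's prediction splits into pieces, each of which is a linear function of that prediction and *one* coordinate. It then suffices to guard against $d$ small families of corrections. Our contributions are the following.

- We give a deterministic online algorithm for column-sparse regression with $m$ outputs and strongly convex losses. It takes time $d\cdot\mathrm{poly}(m)$ per round and has regret $O(p\sigma^{-2}(\log d+m^2\log T))$ on every bounded sequence of features and outcomes.
- We obtain an efficient GLM-CMDP algorithm whose regret grows as $\sqrt{K\log d}$. This removes the factor $\sqrt d$ from the bound that Modi and Tewari hoped for.
- We prove that the dependence on $K$, $\log d$ and the number of actions $A$ is optimal up to factors logarithmic in $K$ and $A$.
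- We handle dependent columns, either by spending more time or by pooling state-action pairs.

## 2 SETTING AND NOTATION

We consider episodic MDPs with $S$ states, $A$ actions, horizon $H$, a fixed start state and rewards in $[0,1]$. Before episode $k$, an adversary who knows the model and the past reveals a context $x_k\in[-1,1]^d$. The context determines the transitions $P_k$ and the mean rewards $r_k$. The agent chooses a policy $\pi_k$ and observes the reward and next state at each of the $H$ steps. Writing $v_k^\pi$ for the value of $\pi$ and $v_k^*$ for the optimal value, the regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(v_k^*-v_k^{\pi_k}\big).$$

**Additional notation.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The $j$th column of $W$ is $W_j$. Let $\overline W$ consist of the nonzero columns of $W$, each scaled to unit length, and define
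$$\sigma(W)=\min_{\|c\|=1}\|\overline Wc\|\in[0,1],\qquad \sigma(0)=1.$$
Running times count arithmetic operations. We treat link evaluations, univariate polynomial root finding and convex programs as exact polynomial-time steps.

### 2.1 COLUMN-SPARSE GENERALIZED LINEAR MODEL

We use the model of Modi and Tewari (2020). For a known link function $\Phi$,
$$P_k(\cdot|s,a)=\nabla\Phi(W_{sa}x_k),\qquad r_k(s,a)=\theta_{sa}^\top x_k .$$
We estimate transitions and rewards jointly. Let $M_{sa}\in\mathbb R^{(S+1)\times d}$ be $W_{sa}$ with the row $\theta_{sa}^\top$ appended, and let $\Psi(z,r)=\Phi(z)+r^2/2$. A visit to $(s,a)$ produces an outcome $y\in\mathbb R^{S+1}$, made of the one-hot next state and the reward. Its mean is $\mu_k(s,a)=\nabla\Psi(M_{sa}x_k)$.

**Assumption 2.1.** Every column of $M_{sa}$ and every vector $M_{sa}x_k$ has norm at most $R$. On the ball of radius $R$, the link is twice continuously differentiable and $\alpha I\preceq\nabla^2\Phi\preceq\beta I$, where $0<\alpha\le1\le\beta$.

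Integrating the Hessian along a segment gives, for $z,z'$ in the ball,
$$\langle\nabla\Psi(z)-\nabla\Psi(z'),z-z'\rangle\ge\max\big\{\alpha\|z-z'\|^2,\ \beta^{-1}\|\nabla\Psi(z)-\nabla\Psi(z')\|^2\big\}.\tag{1}$$

**Assumption 2.2.** Each $M_{sa}$ has at most $p$ nonzero columns, and $\sigma(M_{sa})\ge\sigma>0$.

The supports are unknown and may differ between pairs. Relevant effects may be arbitrarily small, and features may be arbitrarily correlated. Assumption 2.2 does limit each pair to $S+1$ relevant coordinates. Section 6 relaxes this.

**Example 2.3 (Multinomial logit).** Center the columns of $W_{sa}$, which leaves the softmax unchanged, and take $\Phi(z)=\log\sum_ie^{z_i}+(\sum_iz_i)^2/(2S)$. Then $\alpha=e^{-2R}/S$ and $\beta=1$.

**Example 2.4 (Linear model).** For $\Phi(z)=\|z\|^2/2$ we have $\alpha=\beta=1$. A baseline MDP is represented by a constant coordinate.

A small random perturbation of the parameters is enough to ensure Assumption 2.2, even if the contexts are chosen afterwards.

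**Proposition 2.5.** In Example 2.3, let each pair have at most $p\le S-1$ relevant coordinates. Perturb the corresponding columns of $W_{sa}$ by independent $N(0,\nu^2I)$ vectors in the subspace of centered vectors, and let $R$ bound the resulting column norms of the $M_{sa}$. With probability at least $1-\delta$, all pairs satisfy $\sigma(M_{sa})\ge\nu\delta/(p^{3/2}SAR)$.

The proof is in Appendix C.

## 3 ONLINE ESTIMATES UNDER COLUMN SPARSITY

We first study estimation in isolation. In round $t$ the learner sees $x_t\in[-1,1]^d$ and predicts $z_t\in\mathbb R^m$ with $\|z_t\|\le R$. It then receives an arbitrary vector $g_t$ with $\|g_t\|\le G$, typically the gradient of a loss at $z_t$. Call $W\in\mathbb R^{m\times d}$ *admissible* if its columns and all the vectors $Wx_t$ have norm at most $R$.

Algorithm 1 assigns a bettor to each coordinate $j$. The bettor wagers that the gradient is correlated with some linear function of $(z_t,x_{t,j})$. The learner chooses its prediction so that the bettors cannot gain in total. Let $\mathcal B=\{B\in\mathbb R^{m\times(m+1)}:\|B\|\le1/2\}$.

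> **Algorithm 1: Online column-sparse estimation**
>
> **Input:** $R,G$. Set $w_{1,j}=1$ for all $j\in[d]$. For $t=1,2,\dots$:
>
> 1. For each $j$, compute $B_{t,j}=\arg\max_{B\in\mathcal B}\ \sum_{i<t}\big(\xi_{i,j}(B)-\xi_{i,j}(B)^2\big)-\|B\|_F^2$.
> 2. Observe $x_t$. Define $\phi_{t,j}(z)=\frac12(z/R,\ x_{t,j})$ and $F_t(z)=\sum_jw_{t,j}B_{t,j}\phi_{t,j}(z)$.
> 3. Find $z_t$ and $\lambda_t\ge0$ with $F_t(z_t)=-\lambda_tz_t$, $\ \|z_t\|\le R$ and $\lambda_t(R-\|z_t\|)=0$. Predict $z_t$.
> 4. Receive $g_t$. Set $\tilde g_t=g_t+\mathbb 1[\lambda_t>0]\,Gz_t/R$ and $\xi_{t,j}(B)=\tilde g_t^\top B\phi_{t,j}(z_t)/(2G)$.
> 5. Set $w_{t+1,j}=w_{t,j}\big(1+\xi_{t,j}(B_{t,j})\big)$.

Step 1 maximizes a concave quadratic in $m(m+1)$ variables, whose coefficients are updated incrementally. Step 3 always has a solution, and it reduces to finding a root of a polynomial of degree at most $2m$ (Lemma A.1). Time per round and memory are therefore $d\cdot\mathrm{poly}(m)$.

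**Theorem 3.1 (Sparse online regret).** Let $L_T=\log d+3m^2\log(1+T)$. For every $T$, every $\alpha\in(0,G/R]$, and every admissible $W$ with at most $p$ nonzero columns and $\sigma(W)\ge\sigma>0$, Algorithm 1 satisfies
$$\sum_{t=1}^T\langle g_t,z_t-Wx_t\rangle\le\frac\alpha4\sum_{t=1}^T\|z_t-Wx_t\|^2+\Lambda_T,\qquad \Lambda_T=\frac{16(p+1)G^2L_T}{\alpha\sigma^2}.\tag{2}$$
In particular, if $g_t=\nabla f_t(z_t)$ for losses $f_t$ that are $\alpha$-strongly convex on the ball, then
$$\sum_{t=1}^T\big(f_t(z_t)-f_t(Wx_t)\big)\le\Lambda_T .$$

The algorithm needs no knowledge of $p$, $\sigma$, $\alpha$ or $T$. The proof is in Appendix A, and it rests on one identity. Independent columns come with oblique projections $Q_j$ that fix $W_j$ and annihilate the other columns. Hence
$$Q_j(z_t-Wx_t)=Q_jz_t-W_jx_{t,j}.$$
The left side is one component of the error against the full sparse model. The right side involves a single feature, so bettor $j$ can wager on it.

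## 4 NO-REGRET ALGORITHM FOR SPARSE GLM-CMDP

Optimism is poorly suited to high dimensions. If each context switches on a new coordinate, a valid confidence set must allow that coordinate to be relevant, and an optimistic agent keeps exploring. We instead use inverse gap weighting over a policy cover, following Foster et al. (2021). We give a full analysis because our estimator controls squared error, whereas theirs controls Hellinger distance.

In the estimated MDP of the current episode, let $\hat v^\pi$ be the value of $\pi$, let $\hat v^*$ be the optimal value, and let $\hat q^\pi(h,s,a)$ be the probability of visiting $(s,a)$ at step $h$.

> **Algorithm 2: `Sparse-GLM-RL`**
>
> **Input:** $K\ge2$ and $E_0\ge1$. Set $\epsilon=H^3S^2A\sqrt{E_0/K}$ and $N=\lceil\log_2K\rceil$. For each pair, start a copy of Algorithm 1 with $m=S+1$ and $G=2\beta R+2$. In episode $k$:
>
> 1. Query each copy at $x_k$ to obtain $z_k(s,a)$. A query does not change the copy's state.
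> 2. Let $\hat\mu_k(s,a)=(\hat P_k(\cdot|s,a),\hat r_k(s,a))$ be the Euclidean projection of $\nabla\Psi(z_k(s,a))$ onto the product of the simplex and $[0,1]$.
> 3. For $n\in[N]$ and $i=(h,s,a)$, let $\pi_{n,i}$ maximize $\hat q^\pi(i)$ subject to $\hat v^*-\hat v^\pi\le2^n\epsilon$.
> 4. Play $\pi_{n,i}$ with probability $2^{-n}/(SAH)$. With the remaining probability, play an optimal policy of the estimated MDP.
> 5. For each visited pair, update its copy with $g=\nabla\Psi(z_k(s,a))-y$, where $y$ is the outcome of the first visit.

Each $\pi_{n,i}$ is given by a linear program over occupancy measures, and only the sampled one has to be computed. An episode takes time $d\cdot\mathrm{poly}(S,A,H)$.

**Theorem 4.1 (Regret of `Sparse-GLM-RL`).** Suppose Assumptions 2.1 and 2.2 hold, and let $\mathcal E=2\beta\Lambda_K$. Against any adaptive choice of contexts,
$$\mathrm{Reg}(K)\le H^3S^2A\sqrt K\left((N+2)\sqrt{E_0}+\frac{5\mathcal E}{\sqrt{E_0}}\right).$$
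In particular, the choice $E_0=\mathcal E$ gives
$$\mathrm{Reg}(K)=O\left(\frac G\sigma\sqrt{\frac\beta\alpha}\;H^3S^2A\,\sqrt{pK\,(\log d+S^2\log K)}\;\log K\right).$$

If $p$ and $\sigma$ are unknown, the choice $E_0=L_K$ keeps the same dependence on $K$ and $d$.

### 4.1 PROOF OF THEOREM 4.1

We begin with the estimation error.

**Lemma 4.2.** For every pair,
$$\mathbb E\sum_{k=1}^K\mathbb 1[(s,a)\text{ is visited in episode }k]\;\|\hat\mu_k(s,a)-\mu_k(s,a)\|^2\le\mathcal E.$$

*Proof.* The episodes that visit the pair form a run of Algorithm 1 of length at most $K$. The gradients satisfy $\|g\|\le2\beta R+\sqrt3\le G$. So (2) holds on every sample path with $W=M_{sa}$ and with $\Lambda_K$ as the last term.

Write $\Delta_k=z_k-M_{sa}x_k$, and let $D=\mathbb E\sum\langle\nabla\Psi(z_k)-\mu_k,\Delta_k\rangle$, where the sum is over these episodes. The vector $\Delta_k$ is fixed before the episode, and the first-visit outcome has conditional mean $\mu_k$. Thus $D$ is the expectation of the left side of (2). By (1), $D\le D/4+\Lambda_K$, so $D\le2\Lambda_K$.

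Projection does not increase the distance to $\mu_k$. By the second bound in (1), the sum in the lemma is at most $\beta D$. ∎

Now fix an episode and drop $k$. Let $q^\pi$ be the occupancy measure in the true MDP, and define
$$\tau(s,a)=\tfrac12\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1+|\hat r(s,a)-r(s,a)|,\qquad e(\pi)=\sum_{i}q^\pi(i)\tau(i).$$
Here $\tau(i)=\tau(s,a)$ for $i=(h,s,a)$. We have $\tau\le2$. Cauchy–Schwarz gives $\tau^2\le S\|\hat\mu-\mu\|^2$, since $S/4+1\le S$ for $S\ge2$ and the transition term vanishes for $S=1$. Let $\bar e$ be the mean of $e(\pi)^2$ under the distribution in Step 4.

**Lemma 4.3.** Given the past and the context, the expected regret of the episode is at most $(N+2)\epsilon+5H^4S^2A\,\bar e/\epsilon$.

*Proof.* Expanding the value difference by the Bellman equations, in either model, gives
$$|\hat v^\pi-v^\pi|\le He(\pi),\qquad|\hat v^\pi-v^\pi|\le H\sum_i\hat q^\pi(i)\tau(i).\tag{3}$$
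Couple the trajectories of $\pi$ in the two models step by step. They separate with probability at most $e(\pi)$, so $\hat q^\pi(i)\le q^\pi(i)+e(\pi)$. Multiplying by $\tau(i)\le2$ gives
$$\hat q^\pi(i)\tau(i)\le3e(\pi).\tag{4}$$

Let $\pi^*$ be a deterministic optimal policy of the true MDP, and let $I^*$ be the set of $SH$ triples $(h,s,\pi_h^*(s))$. Put $\gamma=\hat v^*-\hat v^{\pi^*}$. Since $2^N\epsilon\ge H$, there is a smallest $n\in[N]$ with $\gamma\le2^n\epsilon$. It satisfies $2^n\epsilon\le2\epsilon+2\gamma$.

The policy $\pi^*$ is feasible in the program that defines $\pi_{n,i}$, so $\hat q^{\pi^*}(i)\le\hat q^{\pi_{n,i}}(i)$. Also $\sum_ie(\pi_{n,i})^2\le2^nSAH\,\bar e$. Using (3), (4), Cauchy–Schwarz and the AM–GM inequality,
$$v^*-\hat v^{\pi^*}\le3H\sum_{i\in I^*}e(\pi_{n,i})\le3H^2S\sqrt{2^nA\bar e}\le\epsilon+\gamma+\frac{9H^4S^2A\,\bar e}{2\epsilon}.$$
The sampled policy satisfies
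$$\mathbb E[\hat v^*-\hat v^\pi]\le N\epsilon,\qquad \mathbb E[\hat v^\pi-v^\pi]\le H\sqrt{\bar e}\le\frac\epsilon2+\frac{H^2\bar e}{2\epsilon}.$$
Substitute these three bounds into
$$v^*-v^\pi=(v^*-\hat v^{\pi^*})-\gamma+(\hat v^*-\hat v^\pi)+(\hat v^\pi-v^\pi).\qquad∎$$

To finish, note that $q^\pi$ has total mass $H$ and that a pair is visited at most $H$ times in an episode. Therefore
$$e(\pi)^2\le H^2\sum_{s,a}\Pr{}_\pi[(s,a)\text{ is visited}]\;\tau(s,a)^2 .$$
Lemma 4.2 now gives $\mathbb E\sum_k\bar e_k\le H^2S^2A\,\mathcal E$. Summing Lemma 4.3 over episodes yields
$$\mathrm{Reg}(K)\le(N+2)\epsilon K+5H^6S^4A^2\mathcal E/\epsilon .$$
Substituting $\epsilon$ proves the theorem. ∎

## 5 LOWER BOUND FOR SPARSE GLM-CMDP

The bounds of Modi and Tewari (2020) grow as $\sqrt A$, whereas Theorem 4.1 is linear in $A$. Linear growth is unavoidable in high dimensions, even with unlimited computation and well-conditioned columns.

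**Theorem 5.1.** Let $H=1$, $A\ge64$, $2\le p\le S-1$ and $d\ge pA$. Put $b=\lfloor\log(d/p)/\log A\rfloor$ and suppose $K\ge pbA^2$. For every algorithm there is a logit CMDP satisfying Assumptions 2.1 and 2.2 with $R=1$ and $\sigma=1/\sqrt2$, and a fixed context sequence, on which
$$\mathrm{Reg}(K)\ge\frac{A\sqrt{(p-1)bK}}{200}=\Omega\left(A\sqrt{\frac{pK\log(d/p)}{\log A}}\right).$$

The proof is in Appendix B.

## 6 EXTENSIONS TO DEPENDENT COLUMNS

If only a few columns spoil the conditioning, only those have to be found by search. Let $\sigma_\ell(W)$ be the largest value of $\sigma(\cdot)$ obtainable by deleting at most $\ell-1$ columns of $W$.

**Theorem 6.1.**

(a) For each $\ell\in[d]$, a variant of Algorithm 1 takes time $d^\ell\,\mathrm{poly}(m,\ell)$ per round. For every admissible $W$ with at most $p$ nonzero columns, it satisfies (2) with
$$\Lambda_T=\frac{16\ell(p+1)G^2}{\alpha\,\sigma_\ell(W)^2}\big(\ell\log d+2m(m+\ell)\log(1+T)\big).$$

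(b) For every admissible $W$, Algorithm 1 itself satisfies (2) with
$$\Lambda_T=G\Big(R+\sum_j\|W_j\|\Big)\big(4\sqrt{TL_T}+16L_T\big).$$

The proof of Theorem 4.1 uses the estimator only through (2), so both parts carry over to CMDPs. By (a), a matrix of rank $r$ can be handled with $\ell=p-r+1$. The exponent of $d$ is thus governed by the rank deficiency. By (b), a suitable $E_0$ gives regret of order $K^{3/4}$ with no conditioning assumption.

When the same coordinates matter throughout the MDP, different pairs can supply the independent directions. Let $\mathbf M$ be the matrix with $SA(S+1)$ rows obtained by stacking all the $M_{sa}$.

**Theorem 6.2 (Pooling).** Suppose Assumption 2.1 holds, $\mathbf M$ has at most $p$ nonzero columns, and $\sigma(\mathbf M)\ge\sigma>0$. Suppose also that, in every context, the uniformly random policy visits each pair with probability at least $\rho>0$. Then an algorithm taking time $d\cdot\mathrm{poly}(S,A,H)$ per episode has
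$$\mathrm{Reg}(K)\le\mathrm{poly}(S,A,H,R,\beta,1/\alpha)\left(\frac{p\log(2dK)}{\rho^2\sigma^2}\right)^{1/3}K^{2/3}.$$

With $S=H=1$ and $\rho=1/A$, this covers sparse contextual bandits with scalar rewards and a support shared by the arms. Both theorems are proved in Appendix C.

## 7 DISCUSSION

Table 1 compares the available guarantees for adversarial contexts.

| Method | Regret | Time in $d$ | Needs $\sigma>0$ |
|---|---|---|---|
| `GLM-ORL` (Modi and Tewari, 2020) | $d\sqrt K$ | polynomial | no |
| Their proposed sparse confidence sets | $\sqrt{pdK\log d}$ | no efficient oracle given | no |
| Foster et al. (2021), aggregating over supports | $\sqrt{pK\log d}$ | $d^{p}$ | no |
| Group-norm mirror descent with gap weighting | $K^{3/4}(p^2\log d)^{1/4}$ | linear | no |
| `Sparse-GLM-RL` (this work) | $\sigma^{-1}\sqrt{pK\log d}$ | linear | yes |

*Table 1: Dependence on $S,A,H,R,\alpha,\beta$ and $\log K$ is suppressed.*

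### 7.1 RELATED WORK

**Contextual MDPs.** Linear and generalized linear CMDPs were studied by Abbasi-Yadkori and Neu (2014), Modi et al. (2018) and Modi and Tewari (2020). Their bounds are polynomial in $d$. Foster et al. (2021) and Levy et al. (2023) reduce adversarial CMDPs to online estimation, building on inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Recent work on stochastic contexts uses offline oracles (arXiv:2612.39355). These reductions leave the sparse estimation problem to the oracle.

**Sparse regression and bandits.** Gerchinovitz (2013) obtains logarithmic sparse regret by exponential weighting, with no known efficient implementation. Group-norm mirror descent is efficient but has $\sqrt T$ regret (Kakade et al., 2012). That rate leads to $T^{3/4}$ regret in bandits (Foster and Rakhlin, 2020). Efficient fast rates usually require eigenvalue or compatibility conditions on the features (Lounici et al., 2011; Bastani and Bayati, 2020). Chandrasekaran et al. (2025) avoid such conditions in the batch setting when the support is random. To our knowledge, Theorem 3.1 is the first polynomial-time guarantee for adversarial column-sparse regression that is logarithmic in both $d$ and $T$ and requires only boundedness of the features.

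**Joint sparse recovery.** The idea that a full-rank signal lets one test features individually comes from MUSIC (Schmidt, 1986; Feng and Bresler, 1996) and rank-aware recovery (Davies and Eldar, 2012). Lee et al. (2012) treat noise under isometry-type conditions. They also compensate for rank deficiency with a partial support, as we do in Theorem 6.1(a). Those results concern batch support recovery in linear models. In our setting the losses are adversarial and the support need not be identifiable.

**Betting and calibration.** Choosing a prediction that neutralizes a set of bettors is defensive forecasting (Vovk et al., 2005). It is related to the fixed-point reductions of Gordon et al. (2008). Our bettors and boundary correction adapt ideas of van Erven and Koolen (2016) and Cutkosky and Orabona (2018). Collina et al. (2025) turn swap regret on separate feature sets into regret on their union, at polynomial rates.

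### 7.2 THE REMAINING GAP

We have not solved scalar sparse regression, where $m=1$ and any two columns are dependent. There is evidence that this case has computational barriers (Zhang et al., 2014; Buhai et al., 2024). We know of no efficient method that improves the exponent of $\sqrt T$ there while remaining polylogarithmic in $d$. Any improvement to the power of $\sigma$ in Theorem 3.1 would give one.

**Proposition 7.1.** Suppose that for some $a\in[0,2)$, a polynomial-time algorithm has squared-loss regret $\sigma^{-a}\mathrm{poly}(m,\log d,\log T)$ in the setting of Theorem 3.1. Consider scalar regression with labels $y_t\in[-1,1]$ and $p$-sparse comparators satisfying $\|w\|_1\le1$. Then a polynomial-time algorithm for this problem has regret $T^{a/(a+2)}\mathrm{poly}(p,\log d,\log T)$.

*Proof.* Let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. Run the algorithm with $R=2$ and $f_t(z)=\|z-y_te_0\|^2$, and predict $\langle e_0,z_t\rangle$. The scalar loss is at most $f_t(z_t)$.

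Given $w$ with support $j_1,j_2,\dots$, let $W_{j_i}=w_{j_i}(e_0+\nu e_i)$ for some $\nu\in(0,1]$. This matrix is admissible, $\sigma(W)^2\ge\nu^2/2$, and $f_t(Wx_t)\le(w^\top x_t-y_t)^2+\nu^2$. The scalar regret is therefore at most $\nu^2T+2\nu^{-a}\mathrm{poly}(p,\log d,\log T)$. Take $\nu=T^{-1/(a+2)}$. ∎

## 8 CONCLUSION AND FUTURE WORK

When the relevant coordinates act in linearly independent directions, sparse GLM-CMDPs can be learned efficiently with regret growing as $\sqrt{K\log d}$, for arbitrary contexts. The next state supplies the extra outputs that make the search for relevant features tractable. Several questions remain. We have not optimized the powers of $S$ and $H$. We do not know whether pooling can achieve $\sqrt K$ regret, or whether the logit model can be handled without the factor $1/\alpha$.

## A PROOF OF THEOREM 3.1

**Lemma A.1.** Step 3 of Algorithm 1 has a solution. It can be computed by linear algebra and by finding a root of a polynomial of degree at most $2m$.

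*Proof.* The map $F_t$ is affine, say $F_t(z)=Cz+c$. The coordinates of $z(\lambda)=-(C+\lambda I)^{-1}c$ are rational functions of $\lambda$. Extend them across their removable singularities. By continuity, $(C+\lambda I)z(\lambda)=-c$ wherever $z(\lambda)$ is finite.

The map $\lambda\mapsto\|z(\lambda)\|$ is continuous from $[0,\infty)$ to $[0,\infty]$ and tends to $0$ at infinity. If $\|z(0)\|\le R$, take $\lambda_t=0$. Otherwise some $\lambda_t>0$ satisfies $\|z(\lambda_t)\|^2=R^2$. After cancelling common factors and clearing denominators, this is a polynomial equation of degree at most $2m$. In either case take $z_t=z(\lambda_t)$. ∎

If $\lambda_t>0$, then $\|z_t\|=R$. In that case $\langle\tilde g_t,z_t\rangle=\langle g_t,z_t\rangle+GR\ge0$, and $\langle z_t,z_t-z\rangle\ge0$ whenever $\|z\|\le R$. So in every round, and for every such $z$,
$$\|\tilde g_t\|\le2G,\qquad\langle\tilde g_t,F_t(z_t)\rangle\le0,\qquad\langle g_t,z_t-z\rangle\le\langle\tilde g_t,z_t-z\rangle.\tag{5}$$

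**Lemma A.2.** For all $j\in[d]$ and $B\in\mathcal B$,
$$\sum_{t\le T}\big(\xi_{t,j}(B)-\xi_{t,j}(B)^2\big)\le L_T.$$

*Proof.* We have $|\xi_{t,j}(B)|\le1/2$ on $\mathcal B$, so the weights stay positive. By (5),
$$\sum_jw_{t+1,j}=\sum_jw_{t,j}+\frac{\langle\tilde g_t,F_t(z_t)\rangle}{2G}\le\sum_jw_{t,j}\le d.$$

Fix $j$, drop it from the notation, and identify matrices with vectors. Then $\xi_t(B)=\langle B,\psi_t\rangle$ for some $\psi_t\in\mathbb R^{m(m+1)}$ of Euclidean norm at most $1$. Put $\gamma_t=\xi_t-\xi_t^2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\sum_t\gamma_t(B_t)\le\log w_{T+1}\le\log d.$$

Let $U_t$ be the objective in Step 1. Let $V_t=I+\sum_{i\le t}\psi_i\psi_i^\top$ and $\delta=B_{t+1}-B_t$. Optimality of $B_t$ gives $\langle\nabla U_t(B_t),\delta\rangle\le0$. The function $U_{t+1}=U_t+\gamma_t$ is quadratic with Hessian $-2V_t$, and $|1-2\xi_t(B_t)|\le2$. Hence
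$$U_{t+1}(B_{t+1})-U_{t+1}(B_t)\le(1-2\xi_t(B_t))\langle\psi_t,\delta\rangle-\delta^\top V_t\delta\le\psi_t^\top V_t^{-1}\psi_t .$$
The last expression equals $1-\det V_{t-1}/\det V_t$, which is at most $\log(\det V_t/\det V_{t-1})$. Telescoping from $U_1(B_1)=0$ gives
$$U_{T+1}(B)\le U_{T+1}(B_{T+1})\le\sum_t\gamma_t(B_t)+\log\det V_T\le\log d+m(m+1)\log(1+T).$$
Adding $\|B\|_F^2\le m/4$ completes the proof. ∎

**Lemma A.3.** Fix $j\in[d]$, $Q\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$, and let $c\ge\max\{\|Q\|,\|v\|/R\}$ be positive. Put $e_t=Qz_t+vx_{t,j}$. For $0<\eta\le1/(16cGR)$,
$$\sum_{t\le T}\langle\tilde g_t,e_t\rangle\le4\eta G^2\sum_{t\le T}\|e_t\|^2+\frac{L_T}\eta .$$

*Proof.* The block matrix $B=4G\eta\,[RQ,\ v]$ has norm at most $8G\eta cR\le1/2$, and $\xi_{t,j}(B)=\eta\langle\tilde g_t,e_t\rangle$. Apply Lemma A.2 and use $\|\tilde g_t\|\le2G$. ∎

*Proof of Theorem 3.1.* Let $J$ index the nonzero columns of $W$. Let $u_j^\top$, for $j\in J$, be the rows of the pseudoinverse $\overline W^\dagger$. Define
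$$Q_j=\overline W_ju_j^\top\quad(j\in J),\qquad Q_0=I-\sum_{j\in J}Q_j .$$
Then $Q_0$ is the orthogonal projection onto the complement of the column space of $W$. Each of these matrices has norm at most $1/\sigma$. For every vector $\Delta$,
$$\sum_{j\in J\cup\{0\}}\|Q_j\Delta\|^2=\|\overline W^\dagger(I-Q_0)\Delta\|^2+\|Q_0\Delta\|^2\le\frac{\|\Delta\|^2}{\sigma^2}.\tag{6}$$

Let $\Delta_t=z_t-Wx_t$. Since $\overline W^\dagger\overline W=I$,
$$Q_j\Delta_t=Q_jz_t-W_jx_{t,j}\quad(j\in J),\qquad Q_0\Delta_t=Q_0z_t .$$
Each of these sequences has the form in Lemma A.3 with $c=1/\sigma$. For $Q_0$, use any coordinate and $v=0$.

Take $\eta=\alpha\sigma^2/(16G^2)$. This is allowed because $\alpha\le G/R$ and $\sigma\le1$. By (5), Lemma A.3 and (6),
$$\sum_t\langle g_t,\Delta_t\rangle\le\sum_{j\in J\cup\{0\}}\sum_t\langle\tilde g_t,Q_j\Delta_t\rangle\le\frac{4\eta G^2}{\sigma^2}\sum_t\|\Delta_t\|^2+\frac{(p+1)L_T}\eta .$$
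This is (2). The second claim follows from $f_t(z_t)-f_t(Wx_t)\le\langle g_t,\Delta_t\rangle-\frac\alpha2\|\Delta_t\|^2$. ∎

## B PROOF OF THE LOWER BOUND

We combine a sparse encoding with the change-of-measure argument of Auer et al. (2002).

**Contexts.** There are $(p-1)b$ blocks, indexed by $(i,l)\in[p-1]\times[b]$. Each block contains $A$ context types $(i,l,c)$ with $c\in[A]$. Show every type $n=\lfloor K/((p-1)bA)\rfloor\ge A$ times. Leftover episodes come last, repeat any type, and add nonnegative regret.

One feature is constantly $1$. For each $i\in[p-1]$ and $\omega\in[A]^b$, feature $(i,\omega)$ equals $1$ on the types $(i,l,\omega_l)$, $l\in[b]$, and $0$ elsewhere. This uses $1+(p-1)A^b\le d$ coordinates.

**Parameters.** Let $\varepsilon=\frac1{32}\sqrt{A/n}$, and let $v_0,\dots,v_{p-1}$ be orthonormal centered vectors in $\mathbb R^S$. At the start state, each action $a$ has the column $\frac12(v_0,1)$ on the constant feature. For each $i$, it also has the column $\varepsilon(v_i,1)$ on feature $(i,\omega^{a,i})$, where the $\omega^{a,i}$ are independent and uniform. All other columns, and the matrices of all other states, are zero. Rewards are Bernoulli and independent of the next state.

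The normalized columns have Gram matrix $(I+\mathbf 1\mathbf 1^\top)/2$, so $\sigma=1/\sqrt2$. At most two columns are active in any context, so $R=1$ is valid.

In each block, each action has one independent, uniformly distributed *good* type. Its mean reward is $\frac12+\varepsilon$ on that type and $\frac12$ elsewhere. The KL divergence from an ordinary outcome distribution to a good one is at most $3\varepsilon^2+\varepsilon^2/2\le4\varepsilon^2$. The two terms come from the reward and the next state.

**Counting good plays.** A type is good for some action with probability at least $1-1/e\ge5/8$. So the optimal policy makes at least $\frac58An$ good plays per block in expectation.

For the learner, fix a block and an action, and condition on all other good types. Let $Y_c\le n$ count the plays on type $c$ among this action's first $8n$ plays in the block. Let $\mathbb E_c$ refer to the model where its good type is $c$, and $\mathbb E_0$ to an auxiliary model where it has no good type in this block.

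Stop the interaction after the $8n$th such play, if there is one. The chain rule and Pinsker's inequality give
$$\mathbb E_cY_c\le\mathbb E_0Y_c+n\sqrt{2\varepsilon^2\,\mathbb E_0Y_c}.$$
Since $\sum_cY_c\le8n$, the average of the right side over $c$ is at most
$$\frac{8n}A+n\sqrt{\frac{16\varepsilon^2n}A}\le\frac n4.$$

At most $A/8$ actions are played more than $8n$ times in the block, and each of them makes at most $n$ good plays. The learner therefore makes at most $\frac38An$ good plays per block in expectation.

The regret, averaged over instances, is at least $\frac14\varepsilon An(p-1)b$. Using $n\ge K/(2(p-1)bA)$ gives the stated bound, and some instance attains at least this average. ∎

## C OMITTED PROOFS

**Proof of Proposition 2.5.** We use the distance argument of Sankar et al. (2006). Fix a relevant column of $M_{sa}$ and condition on the others. The perturbation lives in a subspace of dimension $S-1\ge p$, which contains a unit vector orthogonal to the other columns. Along that vector, the fixed column is Gaussian with variance $\nu^2$. Its distance to the span of the others is therefore below $u$ with probability at most $u/\nu$.

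By a union bound, all these distances are at least $u=\nu\delta/(pSA)$ with probability at least $1-\delta$. Row $j$ of $\overline M_{sa}^\dagger$ has norm equal to the length of column $j$ divided by its distance. Hence $\sigma(M_{sa})^{-2}\le\|\overline M_{sa}^\dagger\|_F^2\le pR^2/u^2$. ∎

**Proof of Theorem 6.1(a).** Use one bettor for each set $I$ of $\ell$ coordinates, with $\phi_{t,I}(z)=\frac12(z/R,\ x_{t,I}/\sqrt\ell)$ and matrices of size $m\times(m+\ell)$. The proofs of Lemmas A.1–A.3 apply with $L_T$ replaced by $\ell\log d+2m(m+\ell)\log(1+T)$. Lemma A.3 now covers $e_t=Qz_t+Vx_{t,I}$ whenever $c\ge\max\{\|Q\|,\sqrt\ell\|V\|/R\}$.

Write $\sigma=\sigma_\ell(W)$, and define the $Q_j$ from the retained columns. Inequality (6) still holds. The vector $Q_jWx_t$ involves only the deleted coordinates and, if $j\ne0$, coordinate $j$. Its coefficient matrix has norm at most $\sqrt\ell R/\sigma$, so $c=\ell/\sigma$ is valid. Conclude as in Appendix A with $\eta=\alpha\sigma^2/(16\ell G^2)$. ∎

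**Proof of Theorem 6.1(b).** Suppose $\|e_t\|\le cR$ in Lemma A.3, and take $\eta=(cGR)^{-1}\min\{\frac1{16},\frac12\sqrt{L_T/T}\}$. This gives
$$\sum_t\langle\tilde g_t,e_t\rangle\le cGR\big(4\sqrt{TL_T}+16L_T\big).$$
Apply this to $e_t=z_t$ with $c=1$, and to $e_t=-W_jx_{t,j}$ with $c=\|W_j\|/R$ for each nonzero column. Sum the results and use (5). ∎

**Proof of Theorem 6.2.** Run a single copy of Algorithm 1 in dimension $SA(S+1)$, with $R'=\sqrt{SA}\,R$ and $G'=\sqrt{SA}\,(G+\beta R)$. Then $\mathbf M$ is admissible. Let $\Pi$ be the projection onto the ball of radius $R$ in $\mathbb R^{S+1}$. Build the estimated MDP as in Algorithm 2, using $\Pi z$ for each block $z$ of the prediction.

With probability $1-\zeta$, play greedily and make no update. With probability $\zeta$, play uniformly and update. The gradient block of a visited pair is $\nabla\Psi(\Pi z)-y+\beta(z-\Pi z)$, where $y$ is the first-visit outcome. The other blocks are zero. The full gradient has norm at most $G'$.

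Consider a block with true value $z^*$. Put
$$u=\Pi z-z^*,\qquad v=z-\Pi z,\qquad c=\nabla\Psi(\Pi z)-\nabla\Psi(z^*).$$
The projection property gives $\langle u,v\rangle\ge0$. By Young's inequality and (1),
$$\langle c+\beta v,u+v\rangle\ge\langle c,u\rangle-\frac{\|c\|^2}{2\beta}+\frac\beta2\|v\|^2\ge\frac\alpha2\big(\|u\|^2+\|v\|^2\big)\ge\frac\alpha4\|z-z^*\|^2 .$$

Let $\Delta_k$ be the stacked prediction error, and let $\alpha'=\alpha\rho/4$. In an exploration episode, the conditional mean of $\langle g_k,\Delta_k\rangle$ is at least $\alpha'\|\Delta_k\|^2$. Apply (2) with $\alpha'$ and take expectations. The expected sum of $\|\Delta_k\|^2$ over exploration episodes is then at most
$$C=\frac{22(p+1)G'^2L_K}{(\alpha'\sigma)^2},$$
where $L_K$ is computed with $m=SA(S+1)$.

The exploration coin is independent of $\Delta_k$, so $\mathbb E\sum_{k\le K}\|\Delta_k\|^2\le C/\zeta$. By (3), a greedy episode has regret at most $2H^2\max_{s,a}\tau(s,a)\le2H^2\sqrt S\,\beta\|\Delta_k\|$. Hence
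$$\mathrm{Reg}(K)\le\zeta KH+2H^2\sqrt S\,\beta\sqrt{KC/\zeta}.$$
If $C\le K$, take $\zeta=(C/K)^{1/3}$. Otherwise the trivial bound $HK\le HC^{1/3}K^{2/3}$ suffices. ∎
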